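# CHAIN OF THOUGHT AND SENSITIVITY: A PROOF WITHOUT SWITCHING LEMMAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chain of thought (CoT) lets a shallow transformer carry out a long computation, and it is natural to ask how many steps a given problem needs. For transformers of constant depth and precision, a recent theorem bounds this number from below by the average sensitivity of the problem, up to polylogarithmic factors, even when tokens are sampled. Its proof relies on Tal's Fourier tail bound for $\mathsf{AC}^0$, and through it on Håstad's multi-switching lemma. In this paper we prove the full theorem with neither result, and with no random restrictions. We replace them by one observation: changing a function on few inputs changes its multiplication operator by a matrix of small rank. Together with the classical approximation of circuits by polynomials, which we also prove, this gives the theorem in a few paragraphs.

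## 1 INTRODUCTION

Language models often answer more accurately when they first write intermediate tokens, known as a *chain of thought* (Wei et al., 2022). Circuit complexity offers an explanation. At constant depth and precision, one forward pass is an $\mathsf{AC}^0$ computation, while polynomially many passes can evaluate any circuit of polynomial size (Li et al., 2024).

The paper *The Impact of Randomness in CoT* (Anonymous, 2026) carries this theory over to transformers that sample their tokens. Alongside several simulation results, it proves a general lower bound on CoT length, its Theorem 4.5, which we take as its main theorem. It states that computing $f_n$ with bounded error takes $\mathrm{AS}(f_n)/(\log n)^{O(1)}$ steps, where $\mathrm{AS}$ is average sensitivity.

Once the randomness is fixed, a computation of $T$ steps is a sum of $2^{O(T)}$ functions in $\mathsf{AC}^0$, one for each accepting CoT. The difficulty is to show that such a sum has average sensitivity only *linear* in $T$. The existing proof gets this from the Fourier tail bound of Tal (2017). That bound is proved by simplifying the circuit layer by layer under random restrictions, using the multi-switching lemma of Håstad (2014).

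In this work we bound the sensitivity of the sum directly, in three steps.

1. Each summand agrees with a polynomial of low degree on almost all inputs (Lemma 3.1).
2. By a rank argument, multiplication by the sum can then rarely raise Fourier degree by much (Lemma 3.2).
3. The change in degree is a random walk whose expected length is the average sensitivity, so the walk must be short (Proposition 3.1).

Apart from basic linear algebra and Fourier identities, we import one fact, which the earlier proof also needs: rounded addition at constant precision is in $\mathsf{AC}^0$. We assume no circuit lower bound or sensitivity estimate.

**Related work** The deterministic version of the theorem is due to Chen et al. (2026). We keep their decomposition by CoT strings, and the shared-seed argument by which Anonymous (2026) handles sampling. Polylogarithmic sensitivity of a single $\mathsf{AC}^0$ circuit goes back to Linial et al. (1993) and Boppana (1997). Rossman (2019) and Harsha et al. (2023) give further routes to exponential Fourier tails, again through switching lemmas. Korten (2026) avoids switching lemmas in a size lower bound for PARITY.

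Lemma 3.1 is known. It combines the real version of the polynomials of Razborov (1987), due to Beigel et al. (1991) and Tarui (1993), with error reduction by majority (Harsha & Srinivasan, 2016; Kopparty & Srinivasan, 2018). Two other works are close to ours in method. Oliveira & Santhanam (2015) use polynomials of exponentially small error to prove a nearly linear bound on the communication that an $\mathsf{AC}^0[p]$ player needs for MAJORITY. OpenAI (2026) bounds the sensitivity of polynomial threshold functions by reading the squared block norms of a multiplication operator as a joint distribution of two degrees, and we borrow this viewpoint. Comparing the rank of a submatrix with its norms is familiar from matrix rigidity (Kashin & Razborov, 1998). Our contribution is Lemma 3.2 and its use in Proposition 3.1, for which we know no earlier source.

## 2 NOTATION AND PRELIMINARIES

This section fixes the model and recalls the Fourier identities we use. We write $\log$ for the logarithm in base 2 and $\triangle$ for symmetric difference.

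### 2.1 TRANSFORMERS

**Distribution generation** We use the model of Li et al. (2024) and Anonymous (2026). A family $\{\mathsf{TF}_n\}$ has a fixed alphabet $\Sigma$ of size $q$, a constant number of layers, and embedding size $\mathsf{poly}(n)$. Its numbers lie in a fixed finite set $\mathbb F$ of floating-point values. Every operation is rounded to $\mathbb F$, and sums are evaluated from left to right. On tape content $\alpha$, a forward pass produces a vector of token probabilities $p_n(\alpha)\in\mathbb F^\Sigma$. No uniformity is assumed.

**Token selection** The tape starts with the input $x\in\{0,1\}^n$. Each step appends a token sampled according to $p_n(\alpha)$. The run ends when a decision symbol, $q_{accept}$ or $q_{reject}$, is written. It takes at most $T(n)\le\mathsf{poly}(n)$ steps.

**Seeds** Fixing the randomness of step $j$ turns the sampler into a table $r_j:\mathbb F^\Sigma\to\Sigma$. The *seed* $r=(r_1,\dots,r_{T(n)})$ is drawn independently of the input. We set $\mathsf{TF}_n(x,r)=1$ if the run on $x$ with seed $r$ accepts, and $\mathsf{TF}_n(x,r)=0$ otherwise.

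### 2.2 BOOLEAN CIRCUITS AND FUNCTIONS

**Circuits** Circuits have constants, NOT gates, and AND and OR gates of unbounded fan-in. Size is the number of vertices, inputs included.

**Fact 2.1** (Li et al., 2024, proof of Theorem 3.1)**.** For fixed $\mathbb F$, the left-to-right rounded sum of $N$ elements of $\mathbb F$ is computed by circuits of constant depth and size $\mathsf{poly}(N)$.

**Sensitivity** For a two-valued function $f$ on $\{0,1\}^n$, let
$$\mathrm{AS}(f)=\sum_{i=1}^n\Pr_x[f(x)\ne f(x^{\oplus i})],$$
where $x$ is uniform and $x^{\oplus i}$ differs from $x$ exactly in bit $i$.

**Fourier coefficients** For $A\subseteq[n]$ and $g:\{0,1\}^n\to\mathbb R$, let $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$ and $\widehat g(A)=\mathbb E_x[g(x)\chi_A(x)]$. The $\chi_A$ form an orthonormal basis. A polynomial $P$ of degree at most $D$ has $\widehat P(A)=0$ whenever $|A|>D$. For $F:\{0,1\}^n\to\{-1,1\}$, Parseval's identity, applied to $F$ and to the differences $(F(x)-F(x^{\oplus i}))/2$, gives
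$$\sum_U\widehat F(U)^2=1,\qquad \sum_U|U|\,\widehat F(U)^2=\mathrm{AS}(F).\tag{1}$$

## 3 SENSITIVITY OF SUMS OF CIRCUITS

We begin with the classical approximation of circuits by polynomials.

**Lemma 3.1.** Let $h$ be computed by a circuit of size at most $S$ and depth at most $\Delta$. Put $\ell=\lceil\log S\rceil+1$ and
$$b=2\big(4\ell(\ell+3)\big)^\Delta.$$
For every integer $k\ge1$, some real polynomial of degree at most $kb$ equals $h$ on all but at most a $4^{-k}$ fraction of the inputs.

*Proof Sketch.* An OR gate can be tested by asking whether one of a few random subsets of its inputs sums to exactly 1. Doing this at every gate gives degree $b/2$ and error $1/16$. A majority of $2k-1$ copies has error at most $4^{-k}$. Appendix A has the complete proof. □

These polynomials may be enormous on the inputs where they are wrong, so they need not approximate $h$ in norm. We therefore measure their error by rank, which ignores magnitudes.

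Given $F:\{0,1\}^n\to\{-1,1\}$, draw a set $\mathbf U\subseteq[n]$ with $\Pr[\mathbf U=U]=\widehat F(U)^2$. Independently, draw a uniform set $\mathbf A\subseteq[n]$. Define the **degree shift** of $F$ as
$$Z=|\mathbf A\triangle\mathbf U|-|\mathbf A|.$$
Each $i\in\mathbf U$ contributes $-1$ if $i\in\mathbf A$ and $+1$ otherwise. So, given $\mathbf U$, the shift is a sum of $|\mathbf U|$ independent uniform signs. By (1), $\mathbb E|\mathbf U|=\mathrm{AS}(F)$.

**Lemma 3.2.** If a real polynomial $P$ of degree at most $D$ equals $F$ on all but at most a $\delta$ fraction of the inputs, then $\Pr[Z>D]\le n\delta$.

*Proof.* For $g:\{0,1\}^n\to\mathbb R$, let $M_g$ be the matrix of multiplication by $g$ in the Fourier basis, so that $M_g(B,A)=\widehat g(A\triangle B)$. It is orthogonally similar to the diagonal matrix of the values of $g$. Hence $M_F$ is orthogonal, and $M_{F-P}$ has rank at most $\delta2^n$.

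Fix $a$, and let $K$ be the submatrix of $M_F$ with columns $|A|=a$ and rows $|B|>a+D$. On these entries $|A\triangle B|>D$, so $M_P$ vanishes there. Thus $K$ is also a submatrix of $M_{F-P}$, and has at most $\delta2^n$ nonzero singular values. Each is at most 1, because $K$ is a submatrix of an orthogonal matrix. The sum of the squared entries of $K$ is the sum of its squared singular values, so
$$\Pr\big[|\mathbf A|=a,\ Z>D\big]=2^{-n}\sum_{|A|=a}\ \sum_{|B|>a+D}\widehat F(A\triangle B)^2\le\delta .$$
The event is empty for $a=n$. Summing over $a=0,\dots,n-1$ finishes the proof. □

A random walk that rarely travels far must be short. This gives the bound we need.

**Proposition 3.1.** Let $g:\{0,1\}^n\to\{0,1\}$ be a sum of at most $m$ functions, each computed by a circuit of size at most $S$ and depth at most $\Delta$, where $n,m\ge1$. With $b$ as in Lemma 3.1,
$$\mathrm{AS}(g)\le5b^2\log(5nm).$$

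*Proof.* Let $Z$ be the degree shift of $F=1-2g$. Replace each summand of $g$ by its polynomial from Lemma 3.1. This gives a polynomial of degree at most $kb$ that differs from $F$ on at most an $m4^{-k}$ fraction of the inputs. By Lemma 3.2,
$$\Pr[Z>kb]\le nm\,4^{-k}$$
for all $k\ge1$, and the same holds trivially for $k=0$. Splitting into the cases $Z\le0$ and $kb<Z\le(k+1)b$, we get
$$\mathbb E\,2^{Z/b}\le1+\sum_{k\ge0}2^{k+1}\,nm\,4^{-k}\le5nm .$$
On the other hand, a uniform sign $\sigma$ satisfies
$$\gamma:=\mathbb E\,2^{\sigma/b}=\cosh\Big(\frac{\ln2}{b}\Big)\ge1+\frac1{5b^2}\ge2^{1/(5b^2)},$$
since $\cosh u\ge1+u^2/2$, and $1+u\ge2^u$ on $[0,1]$. By independence of the signs and Jensen's inequality,
$$\mathbb E\,2^{Z/b}=\mathbb E\,\gamma^{|\mathbf U|}\ge\gamma^{\mathrm{AS}(g)}\ge2^{\mathrm{AS}(g)/(5b^2)}.$$
Comparing the two estimates proves the claim. □

## 4 LOWER BOUNDS FOR PROBABILISTIC TRANSFORMERS

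We now return to transformers, first with a fixed seed. Throughout, $\{\mathsf{TF}_n\}$ is a family as in Section 2.1.

**Lemma 4.1.** There are constants $c,C>0$, depending only on the family, such that for all $n\ge2$ and all seeds $r$,
$$\mathrm{AS}(\mathsf{TF}_n(\cdot,r))\le c\,(T(n)+1)(\log n)^C .$$

*Proof Sketch.* There are at most $q^{T(n)}$ accepting CoT strings. Each can be verified in $\mathsf{AC}^0$ by checking its tokens in parallel. The output is the sum of these tests, so Proposition 3.1 applies. Appendix B has the complete proof. □

Averaging over seeds gives Theorem 4.5 of Anonymous (2026).

**Theorem 4.1.** *Let $0\le\varepsilon<1/2$, and let $f_n:\{0,1\}^n\to\{0,1\}$ be non-constant functions with $\Pr_r[\mathsf{TF}_n(x,r)=f_n(x)]\ge1-\varepsilon$ for all $x$. With the constants of Lemma 4.1, for all $n\ge2$,*
$$(1-2\varepsilon)\,\mathrm{AS}(f_n)\le c\,(T(n)+1)(\log n)^C .$$
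*In particular, error at most $1/3$, as in the class $\mathsf{BPCoT}[T(n),\mathsf{poly}(n)]$, forces $T(n)=\Omega\big(\mathrm{AS}(f_n)/(\log n)^C\big)$.*

*Proof.* Suppose $f_n(x)\ne f_n(x^{\oplus i})$, and run both inputs with the same random seed. With probability at least $1-2\varepsilon$ both answers are right, and then they differ. Averaging over $x$ and summing over $i$ gives
$$(1-2\varepsilon)\,\mathrm{AS}(f_n)\le\mathbb E_r\,\mathrm{AS}(\mathsf{TF}_n(\cdot,r)).$$
Now apply Lemma 4.1. For the last claim, a non-constant function needs $T(n)\ge1$, so $T(n)+1\le2T(n)$. □

Since PARITY has average sensitivity $n$, we also recover the following.

**Corollary 4.1.** A family that computes PARITY with error at most $1/3$ uses $\Omega(n/(\log n)^C)$ steps of CoT, for a constant $C$ depending on the family.

## 5 CONCLUSIONS

We proved the sensitivity lower bound for probabilistic transformers from a polynomial approximation, a rank bound and Jensen's inequality. The case $m=1$ of Proposition 3.1 also shows, without a switching lemma, that $\mathsf{AC}^0$ has polylogarithmic average sensitivity.

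The theorem leaves the exponent $C$ unspecified, and the two proofs give different values. In terms of the depth $\Delta$ of the circuits that verify a CoT string, ours gives $4\Delta+1$, while Tal's bound gives about $\Delta$. We do not know whether a rank argument can reach the smaller value. Another direction concerns richer architectures. Proposition 3.1 uses circuits only through Lemma 3.1, so it would be useful to know which other forward passes admit such polynomials.

## REFERENCES

Anonymous. The impact of randomness in CoT: Addressing stochasticity in formal models. Under review for ICLR 2027, 2026.

Richard Beigel, Nick Reingold, and Daniel Spielman. The perceptron strikes back. In *Structure in Complexity Theory Conference*, 1991.

Ravi Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 63(5), 1997.

Lijie Chen, Zhiyuan Li, Kaifeng Lyu, Binghui Peng, and Hongxun Wu. The information bottleneck of chain-of-thought and how latent CoT overcomes it. OpenReview cCIdxLoLJ5, 2026.

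Prahladh Harsha and Srikanth Srinivasan. On polynomial approximations to AC⁰. arXiv:1604.08121, 2016.

Prahladh Harsha, Tulasimohan Molli, and Ashutosh Shankar. Criticality of AC⁰ formulae. In *Computational Complexity Conference*, 2023.

Johan Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 43(5), 2014.

Boris Kashin and Alexander Razborov. Improved lower bounds on the rigidity of Hadamard matrices. *Mathematical Notes*, 63(4), 1998.

Swastik Kopparty and Srikanth Srinivasan. Certifying polynomials for AC⁰[⊕] circuits, with applications to lower bounds and circuit compression. *Theory of Computing*, 14(12), 2018.

Oliver Korten. Top-down lower bounds for all depths. arXiv:2609.38677, 2026.

Zhiyuan Li, Hong Liu, Denny Zhou, and Tengyu Ma. Chain of thought empowers transformers to solve inherently serial problems. In *International Conference on Learning Representations*, 2024.

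Nathan Linial, Yishay Mansour, and Noam Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3), 1993.

Igor C. Oliveira and Rahul Santhanam. Majority is incompressible by AC⁰[p] circuits. In *Conference on Computational Complexity*, 2015.

OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.

Alexander Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes*, 41(4), 1987.

Benjamin Rossman. Criticality of regular formulas. In *Computational Complexity Conference*, 2019.

Avishay Tal. Tight bounds on the Fourier spectrum of AC⁰. In *Computational Complexity Conference*, 2017.

Jun Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 113(1), 1993.

Jason Wei et al. Chain-of-thought prompting elicits reasoning in large language models. In *Advances in Neural Information Processing Systems*, 2022.

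## A POLYNOMIALS FOR CIRCUITS

Here we prove Lemma 3.1.

**One gate** Consider an OR gate with inputs $y_1,\dots,y_u$, where $u\le S$. For each $j=1,\dots,\ell$, draw $4(\ell+3)$ independent subsets of $[u]$, keeping each element independently with probability $2^{-j}$. With $I$ ranging over all the drawn sets, let
$$Q(y)=1-\prod_I\Big(1-\sum_{i\in I}y_i\Big).$$
Then $Q$ has degree at most $4\ell(\ell+3)$, and $Q(0)=0$.

Suppose $y\in\{0,1\}^u$ has $w\ge1$ ones. Take $j=\lceil\log w\rceil+1\le\ell$, so that $\mu=w2^{-j}$ lies in $(1/4,1/2]$. A set drawn at this rate contains exactly one of the ones with probability
$$\mu(1-2^{-j})^{w-1}\ge\mu(1-\mu)\ge3/16,$$
and any such set makes $Q(y)=1$. Since $(13/16)^4<1/2$, we have $Q(y)\ne1$ with probability at most $2^{-(\ell+3)}\le1/(16S)$.

NOT gates are computed exactly by $1-y$. AND gates follow by De Morgan's law, with the same degree and error as OR gates.

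**The circuit** Composing the gate polynomials gives a random polynomial $R$ of degree at most $b/2$. Fix $x$. If each gate polynomial is right on the values that its gate receives in the true evaluation of the circuit on $x$, then $R(x)=h(x)$. A union bound over the gates gives $\Pr[R(x)\ne h(x)]\le1/16$.

**Error reduction** Let $\mathrm{Maj}$ be the multilinear polynomial for majority on $2k-1$ bits. Setting any $k$ of its variables to the same bit $v$ leaves a multilinear polynomial that equals $v$ on the Boolean cube, and hence on all real arguments. Let
$$P=\mathrm{Maj}(R_1,\dots,R_{2k-1}),$$
where the $R_i$ are independent copies of $R$. Then $P$ has degree at most $kb$, and it can be wrong at $x$ only if at least $k$ copies are wrong there. Therefore
$$\Pr[P(x)\ne h(x)]\le\binom{2k-1}{k}16^{-k}\le4^{-k}.$$
Averaging over $x$, some outcome of $P$ is wrong on at most a $4^{-k}$ fraction of the inputs. □

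## B TRANSFORMERS AS SUMS OF CIRCUITS

Here we prove Lemma 4.1. Fix $n\ge2$ and a seed $r$, and write $T=T(n)$.

**One step** The tape length and the embedding size are polynomial in $n$. A forward pass therefore consists of a constant number of stages, each with $\mathsf{poly}(n)$ parallel operations. Each operation is either a function of constantly many tokens and elements of $\mathbb F$, or a rounded sum of $\mathsf{poly}(n)$ terms. The first kind has circuits of constant size, as do the tables $r_j$. The second kind is covered by Fact 2.1. Hence, for every $j\le T$ and $y\in\Sigma^{j-1}$, the map $x\mapsto r_j(p_n(xy))$ has a circuit of constant depth and polynomial size, with bounds independent of $j$, $y$ and $r$.

**The whole run** Let $\mathcal T$ be the set of strings of length at most $T$ that end in $q_{accept}$ and contain no earlier decision symbol. None is a proper prefix of another, so $|\mathcal T|\le q^T$. For $t\in\mathcal T$, define
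$$h_t(x)=\bigwedge_{j=1}^{|t|}\big[\,r_j(p_n(x\,t_1\cdots t_{j-1}))=t_j\,\big].$$
By induction on $j$, we have $h_t(x)=1$ exactly when the run on $x$ with seed $r$ writes $t$. Thus
$$\mathsf{TF}_n(\cdot,r)=\sum_{t\in\mathcal T}h_t .$$
The string $t$ is hard-wired in $h_t$, so its at most $T\le\mathsf{poly}(n)$ tests run in parallel. Each $h_t$ therefore has a circuit of size at most $S=\mathsf{poly}(n)$ and depth at most a constant $\Delta$, where both bounds depend only on the family.

Proposition 3.1, with $m=q^T$ and $b=O((\log n)^{2\Delta})$, now gives
$$\mathrm{AS}(\mathsf{TF}_n(\cdot,r))\le5b^2\big(T\log q+\log(5n)\big)\le c\,(T+1)(\log n)^{4\Delta+1}$$
for a constant $c$ depending only on the family. □
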